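\documentclass[9pt, technote, final, twocolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Undetectable Causal Attacks on Noisy Linear Cyber-Physical Systems with Side Initial State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
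\maketitle

\begin{abstract}
We determine which data deception attacks on a linear cyber-physical system escape every detector when the system is noisy and the detector holds side information on the initial state. Chen, Kar, and Moura answered this question for noise-free systems. We allow process and sensor noise that is independent over time, and an attacker that reacts to past noise in any nonlinear or randomized way. First, we identify a subspace to which every undetectable attack policy is confined. If the noise has a positive density, each element of the subspace occurs with positive probability under some such policy. Without noise, this is the earlier theorem. Second, for observable systems that admit no perpetual noise-free attack, and for i.i.d.\ noise with a density and finite variance, we find the exact order of growth of the estimation error that undetectable policies can cause. The growth may be exponential even when the initial state is known. Third, for Gaussian noise, we extend the characterization to attackers with partial observations. Finally, we build one residual-based detector that responds to every departure from the corresponding subspace.
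\end{abstract}

\section{Introduction}\label{sect:intro}
Power networks, water utilities, and vehicles are cyber-physical systems (CPS): their sensors, controllers, and actuators exchange data over channels that an intruder may take over~\cite{Cardenas}. By falsifying these data, the intruder can drive the plant away from safe operation while the measurements look normal~\cite{TeixeiraModels}. A designer therefore needs to know which attacks no detector can reveal.

For noise-free linear systems, the answer is geometric. Reference~\cite{Pasqualetti} relates undetectable attacks to the zero dynamics. Chen, Kar, and Moura~\cite{Chen} give the detector side information $\Omega x(0)$ on the initial state. They prove that an attack is undetectable exactly when its effect on the output imitates a change of the initial state within both the null space of $\Omega$ and the weakly unobservable subspace. In particular, knowledge of the initial state exposes all attacks that change the output.

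Noise has been treated in several ways. References~\cite{Mo} and~\cite{Sui} study attacks whose effect on a filter residual is bounded, or is zero sample by sample, and~\cite{Sui} gives exact conditions for such attacks to cause unbounded error. The authors of~\cite{TeixeiraReveal} study the output produced by a zero dynamics attack whose initial condition is mismatched. References~\cite{Dong} and~\cite{Zhou} measure stealth by divergence and by likelihood, and~\cite{Securable} relates the noise-free geometry to long-run estimation error. The notion of undetectability that we use is the strict stealthiness of Bai, Pasqualetti, and Gupta~\cite{Bai}: no detector may have a detection probability above its false alarm probability. Linear sensor attacks with this property, which transform the innovations without changing their law, appear in~\cite{Guo} and, for an attacker with its own sensor, in~\cite{GuoSide}. These works supply conditions on the output law and particular attacks that meet them. To our knowledge, none identifies all inputs available to a strictly stealthy causal attacker with general actuator and sensor access, which is the counterpart of the theorem of~\cite{Chen} under noise.

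This note makes four contributions. First, we prove that counterpart. In the noise-free theorem, the attacker induces one state, at time $0$. Under noise, it may induce a new state at every time, provided that the state is weakly unobservable and lies in a subspace that past measurements leave hidden. No causal policy can do more, whatever the laws of the independent noise vectors, and the description is exact when they have positive densities. Second, we consider observable systems that the noise-free theory declares secure. For i.i.d.\ noise with a density and finite variance, we determine the worst mean square error at every time up to constant factors. It is governed by the part of the zero dynamics that the hidden subspace excites. Third, for Gaussian noise and an attacker with partial observations, we show that the hidden subspace is the range of the difference between two Kalman filter covariances. Finally, we give a detector, designed for known attack channels, that enforces the characterization within the class of residual-based detectors.

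Our proofs borrow four ideas. The attacks use the Metropolis rule~\cite{Metropolis, Tierney}, and they extend the sign reversal of~\cite{Guo}. The converse uses a separation argument in the style of~\cite{Kraft} and an identity from the distributive lattice generated by two chains~\cite{Birkhoff}. It also uses the principle behind watermarking~\cite{Watermark}: a distortion cannot hide behind a random signal of which it is independent.

Section~\ref{sect:background} sets out the model and the problem. Section~\ref{sect:main} states the results and Section~\ref{sect:proofs} proves them. Section~\ref{sect:example} works through an example, and Section~\ref{sect:conclusion} closes the note.

\section{Background}\label{sect:background}

\subsection{System Model}
We add noise to the model of~\cite{Chen}:
\begin{equation}\label{eqn:model}
\begin{split}
x(k+1) &= Ax(k) + Ba(k) + Fw(k),\\
y(k) &= Cx(k) + Da(k) + Gw(k).
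\end{split}
\end{equation}
Here $x(k)\in\R^n$ is the state, $y(k)\in\R^p$ the output, $a(k)\in\R^s$ the attack, and $w(k)\in\R^m$ the noise. Known inputs are omitted, since their effect can be subtracted. We write $\Sigma=(A,B,C,D)$. The matrices $F$ and $G$ are arbitrary, so process and sensor noise may be correlated or degenerate.

\begin{assumption}
The vectors $w(0),w(1),\dots$ are independent, with known laws.
\end{assumption}
\noindent We say that the noise \emph{has a density} if each $w(k)$ has one on $\R^m$, and a \emph{positive density} if these densities are positive almost everywhere.

Fix $T\ge n-1$. Let $Y(T)$, $E(T)$, and $W(T)$ stack $y(k)$, $a(k)$, and $w(k)$ for $k=0,\dots,T$. Then
\begin{equation}\label{eqn:stack}
Y(T)=\cO_Tx(0)+\cM_TE(T)+\cH_TW(T).
\end{equation}
The matrix $\cO_T$ stacks $CA^k$ for $k=0,\dots,T$. The matrix $\cM_T$ is block lower triangular, with diagonal blocks $D$ and with block $(i,j)$ equal to $CA^{i-j-1}B$ for $i>j$. The matrix $\cH_T$ is built in the same way from $G$ and $F$.

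The initial state is deterministic and unknown to the detector, which receives the side information
\[
y_\Omega=\Omega x(0),\qquad \Omega\in\R^{q\times n}.
\]
This value is beyond the attacker's reach. We write $\cN(\Omega)$ for the null space of $\Omega$ and $\Omega^\dagger$ for its pseudoinverse.

\subsection{Extended System Subspaces}
Our results use two sequences of subspaces. The first depends on the attack channels.

\begin{definition}[Weakly Unobservable Subspaces~\cite{Molinari, Trentelman}]
Let $\cV_0=\R^n$. The subspace $\cV_{j+1}$ consists of all $\theta$ for which some $a$ satisfies $C\theta+Da=0$ and $A\theta+Ba\in\cV_j$.
\end{definition}
\noindent Equivalently, $\theta\in\cV_{j+1}$ when $\cO_j\theta\in\im\cM_j$. The sequence decreases and is constant from $j=n$ on. Its limit is the weakly unobservable subspace $\cV(\Sigma)$.

The second sequence depends on the noise channels.

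\begin{definition}[Hidden Subspaces]
Given a subspace $\cS_0\subseteq\R^n$, let
\begin{equation}\label{eqn:hidden}
\cS_{k+1}=\{A\theta+F\omega:\ \theta\in\cS_k,\ C\theta+G\omega=0\}.
\end{equation}
\end{definition}
\noindent Thus $\cS_k$ contains the changes of $x(k)$ that a change of the past noise, together with a change of $x(0)$ within $\cS_0$, can produce without altering $y(0),\dots,y(k-1)$. If $\cS_0=\{0\}$, the sequence increases and is constant from $k=n$ on. We denote this limit by $\cS^*$. It is the strongly reachable subspace of $(A,F,C,G)$~\cite{Molinari, Trentelman}.

We also need the response to a state inserted at time $k$:
\[
\cO_T^{(k)}=\begin{bmatrix}0_{pk\times n}\\ \cO_{T-k}\end{bmatrix},\qquad k=0,\dots,T.
\]

\subsection{Dynamic Attack Detection: Preliminaries}
A detector is a measurable map $\psi:\R^{p(T+1)}\times\R^q\to[0,1]$. The value $\psi(Y(T),y_\Omega)$ is the probability with which it reports ``Attack.'' Its false alarm level is
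\[
\alpha(\psi)=\sup_{x\in\R^n}\Ex\,\psi\big(\cO_Tx+\cH_TW(T),\,\Omega x\big).
\]
The design of $\psi$ may use all system matrices and the noise laws.

\begin{definition}[Residual-Based Detector]
A detector is residual-based if $\psi(Y+\cO_Tx,\,y_\Omega+\Omega x)=\psi(Y,y_\Omega)$ for all $Y$, $y_\Omega$, and $x$.
\end{definition}
\noindent The detector proposed in~\cite{Chen} is of this kind.

\begin{definition}[Causal Policy]
A causal policy chooses $a(k)$ as a measurable function of $x(0)$, of $w(0),\dots,w(k-1)$, and of private randomness independent of the noise.
\end{definition}
\noindent If $[F^\top\ G^\top]^\top$ is injective, this describes an attacker that knows the states up to time $k$ and the outputs up to time $k-1$. We impose no linearity or moment conditions on policies.

\begin{definition}[Undetectable Policy, after~\cite{Bai}]
A causal policy is undetectable on $0,\dots,T$ if, under that policy, $\Ex\,\psi(Y(T),y_\Omega)\le\alpha(\psi)$ for every detector $\psi$ and every $x(0)$. It is perpetually undetectable if this holds for every $T\ge n-1$.
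\end{definition}

\begin{definition}[Concealable Attack]
A sequence $E(T)$ is concealable if some undetectable policy produces it with positive probability, for some $x(0)$. The set of concealable attacks is $\cU^{\Omega,T}$. The set obtained when only residual-based detectors are admitted is $\overline{\cU}^{\Omega,T}$.
\end{definition}

Without noise, a detector that flags all data inconsistent with the attack-free model has level $0$. The concealable attacks are then the undetectable attacks of~\cite{Chen}, which are described by the main theorem of that paper.

\begin{lemma}[{\cite[Theorem 1]{Chen}}]\label{lem:ckm}
Let $F=0$ and $G=0$. Then $E(T)\in\cU^{\Omega,T}$ exactly when
\begin{equation}\label{eqn:ckm}
\cM_TE(T)=-\cO_T\theta\quad\text{for some }\theta\in\cN(\Omega)\cap\cV(\Sigma).
\end{equation}
\end{lemma}
\noindent We quote this result for comparison and recover it below.

\subsection{Problem Statement}
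For the system~\eqref{eqn:model} with side information $y_\Omega$, we address four problems: 1)~describe $\cU^{\Omega,T}$; 2)~find how much error a perpetually undetectable policy can cause; 3)~describe the concealable attacks when the attacker observes only part of the system; and 4)~construct a detector that responds to every attack outside $\overline{\cU}^{\Omega,T}$.

\section{Main Results}\label{sect:main}

\subsection{Side Information and Undetectable Attacks Under Noise}
We begin with the extension of Lemma~\ref{lem:ckm}.

\begin{theorem}[Undetectable Attacks Under Noise]\label{thm:main}
Let $\cS_0=\cN(\Omega)\cap\cV(\Sigma)$, and consider the condition
\begin{equation}\label{eqn:main}
\begin{gathered}
\cM_TE(T)=-\sum_{k=0}^{T}\cO_T^{(k)}\theta_k\\
\text{for some }\theta_k\in\cS_k\cap\cV_{T+1-k},\quad k=0,\dots,T.
\end{gathered}
\end{equation}
\begin{enumerate}
\item For any noise laws and any $x(0)$, the attack produced by an undetectable policy satisfies~\eqref{eqn:main} almost surely.
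\item If the noise has a positive density, then $E(T)\in\cU^{\Omega,T}$ if and only if~\eqref{eqn:main} holds. If it has any density, every sufficiently small solution of~\eqref{eqn:main} belongs to $\cU^{\Omega,T}$.
\item If only residual-based detectors are admitted, parts 1) and 2) hold with $\cS_0=\cN(\Omega)$ and with $\overline{\cU}^{\Omega,T}$ in place of $\cU^{\Omega,T}$.
\end{enumerate}
\end{theorem}

\noindent We call $\theta_k$ the state induced at time $k$. Except in the last $n-1$ steps, $\cV_{T+1-k}=\cV(\Sigma)$. So $\cS_k$ plays at time $k$ the role that $\cN(\Omega)$ plays at time $0$ in Lemma~\ref{lem:ckm}. Each $\theta_k$ must be weakly unobservable on its own, because a causal attacker cannot rely on future noise to cover an earlier action. The theorem does not require $(A,C)$ to be observable.

With a positive density, $\cU^{\Omega,T}$ is a subspace that depends on neither the shape nor the size of the noise. A random choice among undetectable policies is undetectable. Choosing among policies for a countable dense set of attacks therefore gives one undetectable policy whose support is all of $\cU^{\Omega,T}$.

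\begin{corollary}[No Noise]\label{cor:free}
If $F=0$ and $G=0$, then~\eqref{eqn:main} is equivalent to~\eqref{eqn:ckm}.
\end{corollary}

\begin{corollary}[Attacker That Ignores the Noise]\label{cor:blind}
For any noise laws, a policy that depends only on $x(0)$ and private randomness is undetectable if and only if~\eqref{eqn:ckm} holds almost surely for every $x(0)$.
\end{corollary}
\noindent The attacks that Theorem~\ref{thm:main} adds to Lemma~\ref{lem:ckm} thus require feedback, and no one of them can be sent undetectably with probability one.

\begin{corollary}[Full Noise]\label{cor:full}
Let $[F^\top\ G^\top]^\top$ have full row rank and let the noise have a positive density. Then every attack with $\cM_TE(T)=-\cO_T^{(k)}\theta$, where $\theta\in\cV(\Sigma)$ and $1\le k\le T$, is concealable for every $\Omega$.
\end{corollary}
\noindent In this case, the attacks that side information removes in the noise-free model return after a delay of one step.

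\subsection{Perpetual Attacks and Their Impact}
Second, we study policies that stay undetectable forever. The system $\Sigma$ is \emph{left invertible} if $Da=0$ and $Ba\in\cV(\Sigma)$ imply $a=0$.

\begin{assumption}\label{a:secure}
The pair $(A,C)$ is observable, $\Sigma$ is left invertible, and $\cN(\Omega)\cap\cV(\Sigma)=\{0\}$.
\end{assumption}
\noindent Only Theorem~\ref{thm:growth} uses this assumption. For an observable pair, it says that the noise-free system has no nonzero attack that is undetectable forever~\cite{Chen}. Otherwise, such an attack exists and can be scaled at will.

By left invertibility, each $\theta\in\cV(\Sigma)$ has a unique input $K\theta$ with $C\theta+DK\theta=0$ and $Z\theta:=A\theta+BK\theta\in\cV(\Sigma)$. The linear map $Z$ is the zero dynamics. Define
\[
\cX=\sum_{j=0}^{n-1}Z^j\big(\cV(\Sigma)\cap\cS^*\big),\qquad
\beta(k)=\sum_{j=0}^{k}\big\|Z_\cX^j\big\|^2,
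\]
where $Z_\cX$ is the restriction of $Z$ to its invariant subspace $\cX$.

To measure impact, fix an observer gain $L$ such that $A-LC$ has spectral radius less than $1$. The part of the observer's estimation error that is due to the attack obeys
\[
e(k+1)=(A-LC)e(k)+(B-LD)a(k),\qquad e(0)=0.
\]

\begin{theorem}[Impact of Perpetual Attacks]\label{thm:growth}
Let Assumption~\ref{a:secure} hold, and let the noise be i.i.d.\ with a density and a finite second moment. If $\cX=\{0\}$, every perpetually undetectable policy is almost surely zero. Otherwise, there are constants $\kappa_1,\kappa_2>0$ such that:
\begin{enumerate}
\item every perpetually undetectable policy satisfies $\Ex\|e(k)\|^2\le\kappa_2\,\beta(k)$ for all $k$;
\item some nonzero perpetually undetectable policy satisfies $1+\Ex\|e(k)\|^2\ge\kappa_1\,\beta(k)$ for all $k$.
\end{enumerate}
\end{theorem}

\noindent Let $\rho$ be the spectral radius of $Z_\cX$, and let $d$ be the size of its largest Jordan block with an eigenvalue of modulus $\rho$. The worst mean square error is bounded if $\rho<1$. It has order $k^{2d-1}$ if $\rho=1$, and order $k^{2d-2}\rho^{2k}$ if $\rho>1$.

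The subspace $\cX$ does not depend on $\Omega$, so side information beyond Assumption~\ref{a:secure} leaves these orders unchanged. If $[F^\top\ G^\top]^\top$ has full row rank, then $\cX=\cV(\Sigma)$. Any eigenvalue of $Z$ on or outside the unit circle then permits unbounded error with no change at all in the law of the output, however small the noise is.

\subsection{Attackers with Partial Observations}
Third, we restrict what the attacker sees. When choosing $a(k)$, it now knows only $x(0)$, its private randomness, and $y(j)$ and $z(j)$ for $j<k$, where
\[
z(j)=C_zx(j)+G_zw(j)
\]
comes from the attacker's own sensors.

Consider an auxiliary attack-free copy of~\eqref{eqn:model} whose initial state is a standard Gaussian vector on $\cS_0$, independent of the noise. For this copy, let
\begin{align*}
P_k&=\operatorname{Cov}\big(x(k)\mid y(j),\ j<k\big),\\
P_k^a&=\operatorname{Cov}\big(x(k)\mid x(0),\ y(j),\ z(j),\ j<k\big).
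\end{align*}
For Gaussian noise, these are the prediction error covariances of two Kalman filters.

\begin{theorem}[Partially Informed Attacker]\label{thm:partial}
Let each $w(k)$ be standard Gaussian. Then Theorem~\ref{thm:main} holds for the attacker just described, with $\cS_k$ in~\eqref{eqn:main} replaced by $\im(P_k-P_k^a)$.
\end{theorem}

\noindent The attacker can thus induce exactly the weakly unobservable states in the range of its informational advantage. Suppose that it has no sensors of its own and that $\cN(\Omega)\cap\cV(\Sigma)=\{0\}$. Then $P_k=P_k^a$, and only the zero state inducing attacks of~\cite{Chen}, those with $\cM_TE(T)=0$, are concealable.

\subsection{Attack Detection With Side Information}
Last, we construct a detector. Take $\cS_0=\cN(\Omega)$ and define
\begin{equation}\label{eqn:AG}
\begin{split}
\cA_k&=\{\cM_TE:\ a(j)=0\text{ for }j<k\},\\
\cG_k&=\cO_T\cS_0+\{\cH_TW:\ w(j)=0\text{ for }j\ge k\}.
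\end{split}
\end{equation}
Let $c_1,\dots,c_N$ list bases of the spaces $(\cG_k+\cA_{k+1})^\perp$, $k=0,\dots,T$. Each $c_i$ is a parity check that ignores the noise before some time $k$ and the attack after that time. With $W'$ distributed as $W(T)$, put
\begin{gather}
\varphi_i(r)=1-\Ex\exp\big(-\tfrac12(r-c_i^\top\cH_TW')^2\big),\nonumber\\
\psi(Y,y_\Omega)=\frac1N\sum_{i=1}^N\varphi_i\big(c_i^\top(Y-\cO_T\Omega^\dagger y_\Omega)\big).\label{eqn:detector}
\end{gather}
If $N=0$, set $\psi=0$.

\begin{theorem}[Soundness of $\psi$]\label{thm:detector}
For any noise laws, the detector~\eqref{eqn:detector} is residual-based, and there is $\kappa>0$ such that, for every $x(0)$ and every causal policy,
\[
\Ex\,\psi(Y(T),y_\Omega)\ge\alpha(\psi)+\kappa\,\Ex\min\{1,h^2\}.
\]
Here $h$ is the distance from $E(T)$ to the solution set of~\eqref{eqn:main} with $\cS_0=\cN(\Omega)$.
\end{theorem}

\noindent With a positive density, that solution set is $\overline{\cU}^{\Omega,T}$. One detector therefore gains an advantage over every policy that leaves $\overline{\cU}^{\Omega,T}$ with positive probability. The bound also shows that a nearly undetectable policy stays near this subspace. The constant $\kappa$ depends on the system, $\Omega$, the noise laws, and $T$. Unlike the noise-free detector of~\cite{Chen}, this one uses $B$ and $D$.

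\section{Proof of Main Results}\label{sect:proofs}
We drop $T$ from $Y$, $E$, $W$, $\cO$, $\cM$, and $\cH$ when it is clear.

\subsection{Proof of Theorem~\ref{thm:main}}
We need three intermediate results. The first shows that an independent perturbation is always visible.

\begin{lemma}\label{lem:shift}
Let $X$ be a real random variable, and let $\varphi(r)=1-\Ex\exp(-(r-X)^2/2)$. There is $\kappa>0$ such that every real random variable $U$ independent of $X$ satisfies
\[
\Ex\,\varphi(X+U)-\Ex\,\varphi(X)\ge\kappa\,\Ex\min\{1,U^2\}.
\]
In particular, if $X+U$ has the law of $X$, then $U=0$ almost surely.
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic function of $X$, and let $\gamma$ be the standard Gaussian density. Since $e^{-r^2/2}=\int\cos(tr)\gamma(t)\,dt$, every fixed $u\in\R$ satisfies
\[
\Ex\,\varphi(X+u)-\Ex\,\varphi(X)=\int|\chi(t)|^2(1-\cos tu)\gamma(t)\,dt.
\]
We have $|\chi|^2\gamma\ge\gamma_0>0$ on some interval $[-t_0,t_0]$. For $u\ne0$, the integral is therefore at least $2\gamma_0t_0\big(1-\sin(t_0u)/(t_0u)\big)$, which is at least $\kappa\min\{1,u^2\}$ for a suitable $\kappa>0$. Now average over $U$.
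\end{proof}

\begin{lemma}\label{lem:chains}
Let $\cA_0\supseteq\dots\supseteq\cA_{T+1}=\{0\}$ and $\cG_0\subseteq\dots\subseteq\cG_T$ be subspaces. Then
\begin{equation}\label{eqn:D}
\cD:=\sum_{k=0}^T(\cA_k\cap\cG_k)=\cA_0\cap\bigcap_{k=0}^T(\cG_k+\cA_{k+1}).
\end{equation}
\end{lemma}
\begin{proof}
The space $\cA_j\cap\cG_j$ lies in $\cG_k$ for $j\le k$, and in $\cA_{k+1}$ for $j>k$. This gives one inclusion.

For the other, let $v$ belong to the right side and put $v_0=v$. Suppose that $v_k\in\cA_k$ and $v-v_k\in\cG_k$. Then $v_k\in\cG_k+\cA_{k+1}$, so $v_k=g_k+v_{k+1}$ with $g_k\in\cG_k$ and $v_{k+1}\in\cA_{k+1}$. It follows that $g_k\in\cA_k\cap\cG_k$ and $v-v_{k+1}\in\cG_k$, so the step can be repeated. Since $v_{T+1}=0$, we obtain $v=\sum_kg_k$.
\end{proof}

The third result treats a general schedule by which the attacker learns the noise. Suppose that, in some orthonormal coordinates, $W$ splits into independent blocks $W_0,\dots,W_{T+1}$, some of which may be empty. Let $a(k)$ depend on $x(0)$, private randomness, and $W_0,\dots,W_k$. Let $\cI_k$ be the space of noise sequences whose blocks after block $k$ vanish. Keep $\cA_k$ as in~\eqref{eqn:AG}, and set
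\[
\cG_k=\cO\cS_0+\cH\cI_k.
\]

\begin{lemma}\label{lem:schedule}
For these policies, all parts of Theorem~\ref{thm:main} hold with~\eqref{eqn:main} replaced by $\cM E\in\cD$.
\end{lemma}
\begin{proof}
\textit{(Only If)} Fix $x(0)$ and a policy. For $0\le k\le T$ and $c\perp\cG_k+\cA_{k+1}$, put
\begin{equation}\label{eqn:XU}
X=c^\top\cH W,\qquad U=c^\top\cM E.
\end{equation}
Since $c\perp\cG_k$, the variable $X$ depends only on $W_{k+1},\dots,W_{T+1}$. Since $c\perp\cA_{k+1}$, the variable $U$ depends only on $a(0),\dots,a(k)$. Hence $X$ and $U$ are independent. We show that undetectability forces $U=0$ almost surely. Taking $c$ from a basis for each $k$ then gives $\cM E\in\cD$ by Lemma~\ref{lem:chains}, because $\cM E\in\cA_0$ always holds.

Consider first residual-based detectors, for which $\cS_0=\cN(\Omega)$. For every $x$, we have $x-\Omega^\dagger\Omega x\in\cN(\Omega)$, and $c\perp\cO\cN(\Omega)$. Thus the statistic $c^\top(Y-\cO\Omega^\dagger y_\Omega)$ is unchanged when $(\cO x,\Omega x)$ is added to the data, and it equals $X+U$. Applying $\varphi$ from Lemma~\ref{lem:shift} to it gives a residual-based detector of level $\Ex\,\varphi(X)$. By that lemma, undetectability gives $U=0$ almost surely.

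Now admit all detectors, so that $\cS_0=\cN(\Omega)\cap\cV(\Sigma)$. Let $\mu_0$ be the law of $\cH W$ and let $\mu$ be the law of $\cH W+\cM E$. We claim that
\begin{equation}\label{eqn:mixture}
\mu=\nu*\mu_0\quad\text{for a probability measure $\nu$ on }\cO\cS_0.
\end{equation}
Let $\mathcal{K}$ be the set of convolutions $\nu*\mu_0$, where $\nu$ ranges over the nonnegative measures of mass at most $1$ on $\cO\cN(\Omega)$. If $g$ is continuous and vanishes at infinity, so does $v\mapsto\Ex\,g(v+\cH W)$. Hence $\nu\mapsto\nu*\mu_0$ is weak-$*$ continuous, and $\mathcal{K}$ is convex and weak-$*$ compact. If $\mu\notin\mathcal{K}$, the Hahn--Banach theorem gives such a $g$, scaled so that $|g|\le1$, with
\[
\int g\,d\mu>\sup_{\theta\in\cN(\Omega)}\Ex\,g(\cO\theta+\cH W).
\]
Define a detector by $\frac12\big(1+g(Y-\cO x(0))\big)$ when its second argument equals $\Omega x(0)$, and by $0$ otherwise. Its alarm probability under the policy exceeds its level, a contradiction. So $\mu=\nu*\mu_0$, and $\nu$ has mass $1$ because $\mu$ does.

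Let $\Theta$ have law $\nu$ and be independent of $W$. For $c'\perp\cA_0$, we have $c'^\top\cM E=0$, so $c'^\top\cH W+c'^\top\Theta$ has the law of $c'^\top\cH W$. Lemma~\ref{lem:shift} gives $c'^\top\Theta=0$ almost surely. Thus $\nu$ is carried by $\cO\cN(\Omega)\cap\cA_0$. This space equals $\cO\cS_0$, because $\cV_{T+1}=\cV(\Sigma)$. This proves~\eqref{eqn:mixture}.

The vector $c$ in~\eqref{eqn:XU} is orthogonal to $\cO\cS_0$. By~\eqref{eqn:mixture}, $X+U$ has the law of $X$, and so $U=0$ almost surely.

\textit{(If)} Let $\cM E\in\cD$. Then we can write $E=\sum_{k=0}^TE_k$, where $E_k$ vanishes before time $k$ and
\begin{equation}\label{eqn:moves}
\cM E_k=-\cO\eta_k-\cH\Delta_k,\qquad \eta_k\in\cS_0,\ \Delta_k\in\cI_k.
\end{equation}
Indeed, the definition of $\cD$ gives such a decomposition up to an element of $\cN(\cM)$, which we add to $E_0$. Making these choices on a basis, we may take them to be linear in $E$.

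Let $f$ be the density of $W$, written as a product over the blocks. The attacker draws independent fair bits $b_0,\dots,b_T$. It maintains a planned attack sequence $\widetilde E$ and a fictitious noise sequence $\widetilde W$. Initially $\widetilde W=W$, of which the attacker knows only the blocks revealed so far.

Suppose that all detectors are admitted. Since $\eta_k\in\cV(\Sigma)$, there is $E_k'$ with $\cM E_k'=-\cO\eta_k$. The initial plan is $\widetilde E=\sum_kb_kE_k'$, so that
\begin{equation}\label{eqn:invariant}
\cH W+\cM\widetilde E=\cH\widetilde W-\cO\sum_{k=0}^Tb_k\eta_k.
\end{equation}
At time $k$, the attacker sets $\epsilon=1-2b_k$. With probability
\begin{equation}\label{eqn:accept}
\min\big\{1,\ f(\widetilde W-\epsilon\Delta_k)/f(\widetilde W)\big\},
\end{equation}
it makes the update
\[
(b_k,\ \widetilde W,\ \widetilde E)\leftarrow(1-b_k,\ \widetilde W-\epsilon\Delta_k,\ \widetilde E+\epsilon E_k).
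\]
It then sends entry $k$ of $\widetilde E$.

This policy respects the schedule, because the blocks after block $k$ cancel from the ratio in~\eqref{eqn:accept}. The update leaves earlier entries of $\widetilde E$ alone, so the final plan is the attack actually sent. By~\eqref{eqn:moves}, each update preserves~\eqref{eqn:invariant}.

Each step also preserves the joint law of the bits and $\widetilde W$. To see this, fix the other bits. The step moves probability only between pairs of points $(b_k,\widetilde W)=(0,v)$ and $(1,v-\Delta_k)$. The density moved in each direction is the same, namely $2^{-T-1}\min\{f(v),f(v-\Delta_k)\}$.

At the end, $\widetilde W$ therefore has the law of $W$ and is independent of the bits, and
\[
Y=\cO\Big(x(0)-\sum_kb_k\eta_k\Big)+\cH\widetilde W.
\]
Since $\Omega\eta_k=0$, the law of $(Y,y_\Omega)$ is a mixture of attack-free laws. Hence the policy is undetectable.

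For residual-based detectors, start instead from $\widetilde E=0$. The same updates give $Y\in\cO x(0)+\cH\widetilde W+\cO\cN(\Omega)$. Every residual-based detector then takes the value $\psi(\cH\widetilde W,0)$, whose mean is $\alpha(\psi)$.

In both cases, the attack sent is $E$ if all bits start at $0$ and all updates are made. This event has positive probability whenever the set of $v$ with
\[
f(v)>0,\qquad f(v-\Delta_0-\dots-\Delta_k)>0\quad(0\le k\le T)
\]
has positive Lebesgue measure. For a positive density, it always does. For any density, it does when $E$, and hence each $\Delta_k$, is small enough, by continuity of translation in $L^1$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Apply Lemma~\ref{lem:schedule} with $W_0$ empty and $W_k=w(k-1)$ for $k\ge1$. Elements of $\cA_k$ vanish before time $k$. An element of $\cG_k$ is the output generated by an initial state in $\cS_0$ and by noise acting before time $k$. By~\eqref{eqn:hidden}, those that vanish before time $k$ are exactly the vectors $\cO_T^{(k)}\theta$ with $\theta\in\cS_k$. Such a vector lies in $\cA_k$ if and only if $\cO_{T-k}\theta\in\im\cM_{T-k}$. Thus
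\begin{equation}\label{eqn:identify}
\cA_k\cap\cG_k=\cO_T^{(k)}\big(\cS_k\cap\cV_{T+1-k}\big),
\end{equation}
and $\cM E\in\cD$ is condition~\eqref{eqn:main}.
\end{proof}

\begin{proof}[Proof (Corollaries~\ref{cor:free}--\ref{cor:full})]
Without noise, each $\theta_k\in\cS_k$ equals $A^k\theta$ for some $\theta\in\cS_0$ with $CA^j\theta=0$ for $j<k$. Then $\cO_T^{(k)}\theta_k=\cO_T\theta$, so~\eqref{eqn:main} reduces to its term $k=0$. This proves Corollary~\ref{cor:free}.

For Corollary~\ref{cor:blind}, apply Lemma~\ref{lem:schedule} with $W_{T+1}=W$. Then $\cD=\cO\cS_0$, which gives necessity. Conversely, if $\cM E$ lies in $\cO\cN(\Omega)$ and is independent of $W$, the data follow a mixture of attack-free laws.

In Corollary~\ref{cor:full}, the equations $F\omega=\theta$ and $G\omega=0$ are solvable for every $\theta$. Hence $\cS_k=\R^n$ for $k\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}
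\begin{proof}
Here $\cS_0=\{0\}$, so $\cS_i\subseteq\cS^*$ for all $i$.

\textit{(Upper Bound)} Fix a perpetually undetectable policy, a time $k$, and $T=k+n$. By Theorem~\ref{thm:main}, almost surely there are $\theta_i\in\cS^*\cap\cV_{T+1-i}$ such that the sequence
\[
\zeta(0)=0,\qquad \zeta(i+1)=A\zeta(i)+Ba(i)+\theta_{i+1}
\]
satisfies $C\zeta(i)+Da(i)=0$ for $i\le T$. In particular, $\zeta(T)\in\cV_1$. If $\zeta(i+1)\in\cV_{T-i}$, then $A\zeta(i)+Ba(i)\in\cV_{T-i}$, and so $\zeta(i)\in\cV_{T+1-i}$. By backward induction, these inclusions hold for all $i<T$.

For $i\le k$, we have $\cV_{T-i}=\cV(\Sigma)$. Left invertibility then gives
\[
a(i)=K\zeta(i),\qquad \zeta(i+1)=Z\zeta(i)+\theta_{i+1}.
\]
Hence $\zeta(i)\in\cX$ for $i\le k+1$. If $\cX=\{0\}$, it follows that $a(k)=0$, which proves the first assertion. Assume from now on that $\cX\ne\{0\}$.

By~\eqref{eqn:mixture}, $\cH W+\cM E$ has the law of $\cH W$. Draw $W'$ from the conditional law of $W$ given $\cH W$, evaluated at the point $\cH W+\cM E$. Then $W'$ has the law of $W$, and $\cH W'=\cH W+\cM E$ almost surely. Let $\omega(0),\dots,\omega(T)$ be the entries of $W-W'$. Starting from $\xi(0)=0$, we have
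\begin{equation}\label{eqn:xi}
\begin{split}
\xi(i+1)&=A\xi(i)+Ba(i)+F\omega(i),\\
0&=C\xi(i)+Da(i)+G\omega(i).
\end{split}
\end{equation}
The difference $\sigma=\xi-\zeta$ starts at $0$ and satisfies
\[
\sigma(i+1)=A\sigma(i)+F\omega(i)-\theta_{i+1},\quad C\sigma(i)+G\omega(i)=0.
\]
Since $\cS^*$ is a fixed point of~\eqref{eqn:hidden}, induction gives $\sigma(i)\in\cS^*$. Therefore $\xi(i)\in\cX+\cS^*$ for $i\le k+1$. Also, because $\cV(\Sigma)\cap\cS^*\subseteq\cX\subseteq\cV(\Sigma)$,
\begin{equation}\label{eqn:modular}
\cV(\Sigma)\cap(\cX+\cS^*)=\cX.
\end{equation}

Let $\Pi$ be the orthogonal projector onto $\cX$, and let $\bar\omega(i)$ stack $\omega(i),\dots,\omega(i+n)$. Consider the linear space of all solutions of~\eqref{eqn:xi} on the times $i,\dots,i+n$ with $\xi(i),\xi(i+1)\in\cX+\cS^*$. It does not depend on $i$. For a solution with $\bar\omega(i)=0$, both $\xi(i)$ and $\xi(i+1)$ lie in $\cV(\Sigma)$. By~\eqref{eqn:modular} they lie in $\cX$, and $\xi(i+1)=Z\xi(i)$.

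A linear map that vanishes whenever $\bar\omega(i)=0$ is a linear function of $\bar\omega(i)$. So there are fixed matrices $\Gamma_1$ and $\Gamma_2$, with $\im\Gamma_2\subseteq\cX$, such that for $i\le k$,
\begin{align*}
(I-\Pi)\xi(i)&=\Gamma_1\bar\omega(i),\\
\Pi\xi(i+1)&=Z\Pi\xi(i)+\Gamma_2\bar\omega(i).
\end{align*}
Subtract $L$ times the second line of~\eqref{eqn:xi} from the first, and compare the result with the recursion for $e$. Together with the last display, this gives
\begin{align*}
e(k)={}&\Gamma_1\bar\omega(k)+\sum_{i<k}Z^{k-1-i}\Gamma_2\bar\omega(i)\\
&-\sum_{i<k}(A-LC)^{k-1-i}(F-LG)\omega(i).
\end{align*}
Each $\omega(j)$ occurs in at most $n+1$ windows, $A-LC$ is stable, and $\beta(k)\ge1$. Hence $e(k)=\sum_jR_j\omega(j)$ for deterministic matrices $R_j$ with $\sum_j\|R_j\|^2\le\kappa'\beta(k)$, where $\kappa'$ depends on neither $k$ nor the policy.

Finally, $W-W'=(W-\Ex W)-(W'-\Ex W)$. Each of the two terms has independent, centered entries with the covariance of $w(0)$. The triangle inequality in $L^2$ gives
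\[
\Ex\|e(k)\|^2\le4\kappa'\beta(k)\operatorname{tr}\operatorname{Cov}(w(0)).
\]

\textit{(Lower Bound)} Choose a basis $\eta_1,\dots,\eta_r$ of $\cV(\Sigma)\cap\cS^*$. Since $\cS^*=\cS_n$, there is for each $i$ a noise sequence $\Delta_i$ of length $n$ that steers $0$ to $\eta_i$ with zero output. Let $f$ now denote the density of $n$ consecutive noise vectors. After scaling $\eta_i$ and $\Delta_i$ down if necessary,
\[
p_i:=\int\min\{f(v),f(v-\Delta_i)\}\,dv>0.
\]

At each time $\ell n$, $\ell\ge1$, the attacker examines the block $v_\ell$ of the previous $n$ noise vectors. It picks $i\in\{1,\dots,r\}$ and $\epsilon\in\{\pm1\}$ uniformly at random. With probability $\min\{1,f(v_\ell-\epsilon\Delta_i)/f(v_\ell)\}$, it sets $\delta_\ell=\epsilon\eta_i$ and $\tilde v_\ell=v_\ell-\epsilon\Delta_i$. Otherwise, it sets $\delta_\ell=0$ and $\tilde v_\ell=v_\ell$. It sends
\[
a(k)=K\zeta(k),\qquad \zeta(k)=\sum_{1\le\ell\le k/n}Z^{k-\ell n}\delta_\ell.
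\]

The noise change $v_\ell-\tilde v_\ell$ produces zero output during its block and reaches the state $\delta_\ell$. Term $\ell$ of the attack keeps that output at zero afterward. By linearity, the attacked output equals, at all times, the attack-free output from $x(0)$ under the noise $\tilde v_1,\tilde v_2,\dots$. These blocks are independent, and each has density $f$ by the balance argument in Lemma~\ref{lem:schedule}. So the policy is perpetually undetectable.

The $\delta_\ell$ are i.i.d., and each of the values $\pm\eta_i$ has probability $p_i/(2r)$. The policy is nonzero, since $KZ^j\eta_i=0$ for all $j$ would make $\eta_i$ unobservable. Moreover,
\[
\Ex\|\zeta(k)\|^2=\sum_{1\le\ell\le k/n}\ \sum_{i=1}^r\frac{p_i}{r}\big\|Z^{k-\ell n}\eta_i\big\|^2.
\]
The vectors $Z^t\eta_i$ with $t<n$ span $\cX$, and $Z^jZ^t\eta_i=Z^tZ^j\eta_i$. Hence $\|Z_\cX^j\|^2$ is at most a constant times $\sum_i\|Z^j\eta_i\|^2$, uniformly in $j$. Every $j\le k$ either is less than $n$ or exceeds one of the exponents $k-\ell n$ by an amount between $0$ and $n$. It follows that $\beta(k)$ is at most a constant times $1+\Ex\|\zeta(k)\|^2$.

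Because $C\zeta+Da=0$, the difference $\zeta-e$ is the response of the stable matrix $A-LC$ to the bounded inputs $\delta_\ell$. It is thus bounded by a constant, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:partial}}
\begin{proof}
The attacker can subtract the effects of $x(0)$ and of its own past inputs from its observations. What remains before time $k$ is a list of linear functions of $W$. Let $\cI_k$ be the span of their coefficient vectors. These spaces are nested, $\cI_0=\{0\}$, and elements of $\cI_k$ vanish from time $k$ on. Let $\cI_{T+1}$ be the whole noise space.

Let $W_0$ be empty. For $k\ge1$, let $W_k$ be the coordinates of $W$ in an orthonormal basis of $\cI_k\cap\cI_{k-1}^\perp$. The blocks are independent and standard Gaussian, and the attacker's policies are exactly those of Lemma~\ref{lem:schedule}. It remains to compute $\cA_k\cap\cG_k$.

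In the auxiliary system, $v=(x(0),W)$ is standard Gaussian on $\cS_0\times\R^{m(T+1)}$, and $x(k)=\Phi_kv$ for a linear map $\Phi_k$. In this Euclidean space, let $\cJ_k$ be the span of the coefficient vectors of $y(0),\dots,y(k-1)$, and let $\cJ_k^a=\cS_0\times\cI_k$. The attacker sees the outputs, so $\cJ_k\subseteq\cJ_k^a$. If $\Pi_k$ and $\Pi_k^a$ are the orthogonal projectors onto these spaces, then
\[
P_k=\Phi_k(I-\Pi_k)\Phi_k^\top,\qquad P_k^a=\Phi_k(I-\Pi_k^a)\Phi_k^\top.
\]
The difference $\Pi_k^a-\Pi_k$ is the orthogonal projector onto $\cJ_k^a\cap\cJ_k^\perp$. Therefore
\[
\im(P_k-P_k^a)=\Phi_k\big(\cJ_k^a\cap\cJ_k^\perp\big).
\]
The space $\cG_k$ consists of the outputs generated by $v\in\cJ_k^a$. Such an output vanishes before time $k$ exactly when $v\perp\cJ_k$, and it then equals $\cO_T^{(k)}\Phi_kv$. Thus~\eqref{eqn:identify} holds with $\im(P_k-P_k^a)$ in place of $\cS_k$.
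\end{proof}

\subsection{Proof of Theorem~\ref{thm:detector}}
\begin{proof}
Let $X_i=c_i^\top\cH W$ and $U_i=c_i^\top\cM E$. By~\eqref{eqn:D} and~\eqref{eqn:identify}, the solution set of~\eqref{eqn:main} is the null space of the map $E\mapsto(U_1,\dots,U_N)$. If $N=0$, then $h=0$ and there is nothing to prove. Otherwise, $\sum_iU_i^2\ge\kappa_0h^2$ for some $\kappa_0\in(0,1]$.

As shown after~\eqref{eqn:XU}, each term of~\eqref{eqn:detector} is residual-based, its argument is $X_i+U_i$, and $X_i$ is independent of $U_i$. Let $\kappa'$ be the smallest of the constants that Lemma~\ref{lem:shift} assigns to $X_1,\dots,X_N$. Then
\begin{align*}
\Ex\,\psi(Y,y_\Omega)-\alpha(\psi)&\ge\frac{\kappa'}{N}\,\Ex\sum_{i=1}^N\min\{1,U_i^2\}\\
&\ge\frac{\kappa'\kappa_0}{N}\,\Ex\min\{1,h^2\}.\qedhere
\end{align*}
\end{proof}

\section{Numerical Example}\label{sect:example}
Consider a plant with two states, one compromised actuator, and one intact sensor:
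\begin{align*}
x_1(k+1)&=x_2(k),\\
x_2(k+1)&=a(k)+\sigma_1w_1(k),\\
y(k)&=x_2(k)-2x_1(k)+\sigma_2w_2(k).
\end{align*}
The noise is standard Gaussian, and the detector knows the whole initial state, so $\Omega=I$. The system is observable and left invertible. The subspace $\cV(\Sigma)$ is spanned by $\eta=[1\ \ 2]^\top$, with $K\eta=4$ and $Z\eta=2\eta$. Without noise, every nonzero attack is eventually detected.

With sensor noise alone, $\cS^*=\{0\}$. With process noise alone, $\cS^*$ is spanned by $[0\ \ 1]^\top$. In both cases $\cX=\{0\}$, and Theorem~\ref{thm:growth} rules out nonzero perpetually undetectable policies. Causality matters in the second case, since an attacker that saw $w_1(k)$ in advance could send $a(k)=-2\sigma_1w_1(k)$.

With both kinds of noise, $\cS^*=\R^2$, and Theorem~\ref{thm:growth} predicts a mean square error of order $4^k$. For $\sigma_1=\sigma_2=1$, a linear policy attains this order. Let $a(0)=a(1)=0$ and, for $k\ge2$,
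\[
a(k)=2^k\delta,\qquad \delta=\tfrac13\big(w_1(0)-w_2(1)+2w_1(1)\big).
\]
This attack adds $4\delta$ to $y(3)$ and changes no other output. The same change results from subtracting $\delta\cdot(1,-1,2)$ from $(w_1(0),w_2(1),w_1(1))$. That map is an orthogonal reflection, so the law of the output is unchanged.

As a check, for $x(0)=0$ the attacked output is
\[
y(3)=w_1(2)+w_2(3)+\tfrac43w_1(0)-\tfrac43w_2(1)+\tfrac23w_1(1).
\]
Its variance is $6$, and its covariances with $y(1)$ and $y(2)$ are $0$ and $-2$, as in normal operation. Meanwhile, $x_2(k+1)$ has variance $1+\frac23\,4^k$ for $k\ge2$. By Theorem~\ref{thm:partial}, an attacker that reads only the sensor has no such policy.

\section{Conclusion}\label{sect:conclusion}
We extended the characterization of undetectable attacks with side initial state information in~\cite{Chen} to noisy linear systems and causal attackers. For noise that is independent over time, an undetectable policy can induce at each time only a state that is both weakly unobservable and hidden from past measurements. For noise with a positive density, every sequence of such states can occur. Under the assumptions of Theorem~\ref{thm:growth}, the zero dynamics generated by these states fix the order of the worst estimation error. For Gaussian noise, the hidden states of a partially informed attacker are given by two Kalman filters. Finally, a finite bank of parity checks enforces the residual-based form of the characterization. Throughout, detectability means a positive advantage over the false alarm level. We have not determined how large that advantage can be made over long horizons.

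\begin{thebibliography}{99}

\bibitem{Cardenas}
A.~A. C\'ardenas, S.~Amin, and S.~Sastry, ``Research challenges for the security of control systems,'' in \emph{Proc. 3rd USENIX Workshop on Hot Topics in Security}, 2008.

\bibitem{TeixeiraModels}
A.~Teixeira, I.~Shames, H.~Sandberg, and K.~H. Johansson, ``A secure control framework for resource-limited adversaries,'' \emph{Automatica}, vol.~51, pp. 135--148, 2015.

\bibitem{Pasqualetti}
F.~Pasqualetti, F.~D\"orfler, and F.~Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~11, pp. 2715--2729, 2013.

\bibitem{Chen}
Y.~Chen, S.~Kar, and J.~M.~F. Moura, ``Dynamic attack detection in cyber-physical systems with side initial state information,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9, pp. 4618--4624, 2017, arXiv:1503.07125.

\bibitem{Mo}
Y.~Mo and B.~Sinopoli, ``On the performance degradation of cyber-physical systems under stealthy integrity attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, pp. 2618--2624, 2016.

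\bibitem{Sui}
T.~Sui, Y.~Mo, D.~Marelli, X.~Sun, and M.~Fu, ``The vulnerability of cyber-physical system under stealthy attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~2, pp. 637--650, 2021.

\bibitem{TeixeiraReveal}
A.~Teixeira, I.~Shames, H.~Sandberg, and K.~H. Johansson, ``Revealing stealthy attacks in control systems,'' in \emph{Proc. 50th Allerton Conf. on Communication, Control, and Computing}, 2012.

\bibitem{Dong}
J.~Dong and A.~M.~H. Teixeira, ``Stealthy bias injection attack detection based on Kullback-Leibler divergence in noisy linear systems,'' arXiv:2601.14984, 2026.

\bibitem{Zhou}
H.~Zhou and R.~Hu, ``Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach,'' arXiv:2605.05545, 2026.

\bibitem{Securable}
B.~Satchidanandan and P.~R. Kumar, ``Control systems under attack: The securable and unsecurable subspaces of a linear stochastic system,'' in \emph{Emerging Applications of Control and Systems Theory}. Springer, 2018.

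\bibitem{Bai}
C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, pp. 251--260, 2017.

\bibitem{Guo}
Z.~Guo, D.~Shi, K.~H. Johansson, and L.~Shi, ``Optimal linear cyber-attack on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~1, pp. 4--13, 2017.

\bibitem{GuoSide}
Z.~Guo, D.~Shi, K.~H. Johansson, and L.~Shi, ``Worst-case innovation-based integrity attacks with side information on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~1, pp. 48--59, 2019.

\bibitem{Metropolis}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller, ``Equation of state calculations by fast computing machines,'' \emph{J. Chem. Phys.}, vol.~21, no.~6, pp. 1087--1092, 1953.

\bibitem{Tierney}
L.~Tierney, ``A note on Metropolis-Hastings kernels for general state spaces,'' \emph{Ann. Appl. Probab.}, vol.~8, no.~1, pp. 1--9, 1998.

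\bibitem{Kraft}
C.~Kraft, ``Some conditions for consistency and uniform consistency of statistical procedures,'' \emph{Univ. California Publ. Statist.}, vol.~2, 1955.

\bibitem{Birkhoff}
G.~Birkhoff, \emph{Lattice Theory}, 3rd~ed. American Mathematical Society, 1967.

\bibitem{Watermark}
B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol.~105, no.~2, pp. 219--240, 2017.

\bibitem{Molinari}
B.~P. Molinari, ``A strong controllability and observability in linear multivariable control,'' \emph{IEEE Trans. Autom. Control}, vol.~21, no.~5, pp. 761--764, 1976.

\bibitem{Trentelman}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.

\end{thebibliography}
\end{document}
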